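\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\bA}{{\bm A}}
\newcommand{\bc}{{\bm c}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}

\title{Sharp sample complexity of sparse Legendre recovery\\ from uniform samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

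\begin{document}
\maketitle

\begin{abstract}
We determine how many uniformly distributed samples are needed to recover $s$-sparse expansions in a system of $N$ Legendre polynomials on $[-1,1]^d$, when no bound on the degrees is assumed. Tran and Webster proved that $m\gtrsim s^2\log^2(s)\log^2(N)\log^{4d-4}(m)$ samples suffice. We show that
$$m\ge C^d s^2\log(eN/s)$$
is enough, and that this order is optimal in every fixed dimension. More precisely, we find the worst-case sample complexity of the restricted eigenvalue property jointly in the sparsity, the size of the system, the cone parameter, the distortion and the failure probability, up to a factor $C^d$. For the first $N$ univariate Legendre polynomials, no decoder is robust to noise with fewer than order $s^2\log(N/s)$ samples. If $N\ge s^5$, then below this order $\ell_1$ minimization fails even for one fixed sparse vector and exact data. The upper bound combines a multivariate inequality of Paley type with a relative entropy form of Maurey's empirical method.
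\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing \cite{CRT,Donoho} makes it possible to reconstruct a function from few point values when its expansion in a known basis has few significant terms. The number of values required depends on both the basis and the distribution of the points. This paper concerns Legendre polynomials and uniformly distributed points, the pair that arises when a model with uniform random inputs is sampled by the Monte Carlo method.

Let $\varrho$ be the uniform probability measure on $[-1,1]^d$, and let $L_j$, $j\in\N_0^d$, be the tensor Legendre polynomials, orthonormal in $L^2(\varrho)$. Fix any set $\cJ\subset\N_0^d$ of cardinality $N$, and write $\psi_\bz=\sum_{j\in\cJ}z_jL_j$ for $\bz\in\R^N$. Throughout, $\by_1,\dots,\by_m$ are independent with law $\varrho$, and
\begin{equation}\label{defA}
\bA=\Big(\frac{L_j(\by_i)}{\sqrt m}\Big)_{1\le i\le m,\ j\in\cJ}.
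\end{equation}
Given data $\bg$ with $\|\bA\bc-\bg\|_2\le\eta$, the unknown coefficient vector $\bc$ is estimated by a solution $\bc^\#$ of
\begin{equation}\label{BP}
\min_{\bz\in\R^N}\|\bz\|_1\quad\text{subject to}\quad\|\bA\bz-\bg\|_2\le\eta .
\end{equation}

For an orthonormal system bounded by $\Theta$, this program recovers all $s$-sparse vectors once $m$ exceeds $\Theta^2s$ times logarithmic factors \cite{RV,Bourgain,HR,CDTW}. Any $N$ univariate Legendre polynomials have $\Theta^2\ge2N-1$, so this says nothing when $m<N$. One can avoid the difficulty by sampling from the Chebyshev measure \cite{RW12}, or by assuming weighted sparsity \cite{RW16,CDTW}. Tran and Webster \cite{TW} showed that neither change is indispensable. Using the common envelope of the Legendre polynomials, they proved that $\bA$ has a restricted eigenvalue property of order $s$, with distortion $\delta$ and failure probability $\gamma$, under a condition whose leading term is
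\begin{equation}\label{TWbound}
m\gtrsim_d \delta^{-12}\gamma^{-1}s^2\log^2(s)\log^2(N)\log^{4d-4}(m).
\end{equation}
Here we have suppressed $\delta$ and $\gamma$ inside the logarithms.

Later work on bounded systems can be used to lower \eqref{TWbound}. For fixed $d$ and $\delta$, one may discard the region where the squared envelope exceeds a multiple of $s\log^{d-1}(s)$. The theorem of Brugiapaglia, Dirksen, Jung and Rauhut \cite[Theorem 1.1]{BDJR} then gives the condition $m\gtrsim s^2\log^{d+1}(s)\log(N)$. Recently, Burstein, Iosevich and Krause \cite{BIK} obtained restricted isometry from order $s\log(s)\log(eN/s)$ rows of an orthogonal matrix with entries of equal modulus. Even an extension of their result to all bounded systems would give only $s^2\log^d(s)\log(eN/s)$ by this route, and the factor $\log(s)$ in their bound is necessary for the Walsh system \cite{BLLMR}. As for lower bounds, an essentially quadratic number of uniform samples is known to be necessary for stable polynomial least squares \cite{XZ}. We know of no result that identifies the logarithmic factors for sparse Legendre expansions.

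In this paper we prove that the restricted eigenvalue property holds, for every $\cJ$, as soon as
\begin{equation}\label{newbound}
m\ge C^d\,\frac{s^2}{\delta^2}\Big(1+\frac1d\log\frac1\delta\Big)^d\log\frac{eN}{s\gamma}.
\end{equation}
Thus a single logarithm of $N/s$ remains, whatever the dimension. Three lower bounds complement this estimate.
\begin{enumerate}
\item Among conditions valid for all $\cJ$, \eqref{newbound} is optimal up to the value of $C$. It becomes false if $C^d$ is replaced by a small multiple of $1.1^d$.
\item For $\cJ=\{0,\dots,N-1\}$, every decoder that is robust to noise needs order $s^2\log(N/s)$ samples.
\item For the same $\cJ$ and $N\ge s^5$, the program \eqref{BP} needs that many samples even for nonuniform recovery from exact data.
\end{enumerate}

Our upper bound uses the two starting points of \cite{TW}, namely the envelope and the restricted eigenvalue property. We partition the cube into boxes that shrink geometrically towards the boundary, and show that a compressible expansion can have a large $L^4$ norm on only a few of them. On each group of boxes with comparable norms, we apply Maurey's empirical method (see \cite{RV}) with a number of atoms adapted to that norm. Maurey's approximation is used as an unbiased estimator, and uniformity in $\bz$ comes from a relative entropy inequality. This last device is the PAC-Bayesian method, which was applied to random quadratic forms in \cite{AC,Oliveira}.

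Section \ref{sec:REP} recalls how restricted eigenvalues yield recovery guarantees. Section \ref{sec:upper} proves \eqref{newbound}, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} lists what remains open. The letters $C$ and $c$ denote positive universal constants that may differ between occurrences. Logarithms are natural unless a base is shown.

\section{Restricted eigenvalues and uniform recovery}\label{sec:REP}

We work with the version of the restricted eigenvalue property of \cite{BRT} that was introduced in \cite{TW}. For $\alpha>1$ and an integer $1\le s\le N$, let $C(s;\alpha)$ be the set of $\bz\in\R^N$ such that $\|\bz_{S^c}\|_1\le\alpha\sqrt s\,\|\bz_S\|_2$ for some $S\subset\cJ$ with $\#S=s$.

\begin{definition}
The matrix $\bA$ has the restricted eigenvalue property of order $s$ with parameters $(\alpha,\delta)$ if $\|\bA\bz\|_2^2\ge(1-\delta)\|\bz\|_2^2$ for all $\bz\in C(s;\alpha)$.
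\end{definition}

For $1\le\sigma\le N$, put
$$\cE_\sigma=\{\bz\in\R^N:\|\bz\|_2=1,\ \|\bz\|_1\le\sqrt\sigma\},\qquad s_\alpha=\min\{(1+\alpha)^2s,\,N\}.$$
By the Cauchy--Schwarz inequality, the unit vectors of $C(s;\alpha)$ belong to $\cE_{s_\alpha}$.

Considering separately the vectors inside and outside $C(s;\alpha)$, one sees that the restricted eigenvalue property implies
$$\|\bz_S\|_2\le\frac{\|\bz_{S^c}\|_1}{\alpha\sqrt s}+\frac{\|\bA\bz\|_2}{\sqrt{1-\delta}}\qquad(\bz\in\R^N,\ \#S=s).$$
This is the robust null space property. It has the following standard consequence \cite[Theorem 4.22]{FR}, in which $e_s(\bc)=\min_{\#S\le s}\|\bc_{S^c}\|_1$.

\begin{proposition}\label{prop:recovery}
Suppose that $\bA$ has the restricted eigenvalue property of order $s$ with parameters $(2,1/2)$. Whenever $\|\bA\bc-\bg\|_2\le\eta$, every solution of \eqref{BP} satisfies
\begin{equation}\label{error}
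\|\bc-\bc^\#\|_1\le C\big(e_s(\bc)+\sqrt s\,\eta\big),\qquad
\|\bc-\bc^\#\|_2\le C\Big(\frac{e_s(\bc)}{\sqrt s}+\eta\Big).
\end{equation}
\end{proposition}

\section{Restricted eigenvalue property for Legendre systems in any dimension}\label{sec:upper}

The univariate Legendre polynomials obey the envelope bound \cite{Lorch}
$$|L_j(y)|\le\omega(y):=\frac{2}{\sqrt\pi}(1-y^2)^{-1/4},\qquad |y|<1,\ j\in\N_0 .$$
Hence $|L_j(\by)|\le\Omega(\by):=\prod_{k=1}^d\omega(y_k)$ for $j\in\N_0^d$. We use the same letter $\varrho$ in every dimension, and set
$$h_d(\delta)=\Big(1+\frac1d\log\frac1\delta\Big)^d,\qquad
\cM(\sigma)=\frac{\sigma^2h_d(\delta)}{\delta^2}\,\log\frac{eN}{\sigma\gamma}.$$

\subsection{Main results}

\begin{theorem}\label{thm:upper}
Let $d\ge1$, let $\cJ\subset\N_0^d$ have cardinality $N$, and let $1\le\sigma\le N$ and $\delta,\gamma\in(0,1)$. If
\begin{equation}\label{complexity}
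m\ge C^d\cM(\sigma),
\end{equation}
then with probability at least $1-\gamma$ the matrix \eqref{defA} satisfies $\|\bA\bz\|_2^2>1-\delta$ for all $\bz\in\cE_\sigma$. In particular, if $m\ge C^d\cM(s_\alpha)$, then with probability at least $1-\gamma$ it has the restricted eigenvalue property of order $s$ with parameters $(\alpha,\delta)$.
\end{theorem}

Note that $h_d(\delta)\le1/\delta$ for all $d$. The argument of \cite{TW} passes through a class of ``preferable'' sample sets, which is the source of the factor $\gamma^{-1}$ in \eqref{TWbound}. No such class is needed here. Taking $\alpha=2$ and $\delta=1/2$ and applying Proposition \ref{prop:recovery}, we obtain the recovery guarantee.

\begin{corollary}\label{cor:recovery}
If $m\ge C^ds^2\log(eN/(s\gamma))$, then with probability at least $1-\gamma$ the estimates \eqref{error} hold simultaneously for all $\bc$, $\bg$ and $\eta$ with $\|\bA\bc-\bg\|_2\le\eta$.
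\end{corollary}

The proof of Theorem \ref{thm:upper} is given in Section \ref{sec:upperproof}, after three lemmas.

\subsection{Supporting lemmas}

Let $b\ge30$ be an integer, to be chosen later, and put
$$B=2^b,\qquad \frac1p=1-\frac1b,\qquad V=(2b)^d,\qquad D=40^d.$$
Partition $(-1,1)$ into the sets
$$I_k=\{y:B^{-k-1}<\sqrt{1-y^2}\le B^{-k}\},\qquad k\in\N_0 .$$
We have $1-\sqrt{1-t}\le t$ on $[0,1]$, and $\log\big((1+y)/\sqrt{1-y^2}\big)$ is a primitive of $1/(1-y^2)$. Therefore
\begin{equation}\label{Ik}
\varrho(I_k)\le B^{-2k},\qquad \sup_{I_k}\omega^2\le\frac4\pi B^{k+1},\qquad
\int_{I_k}\omega^4d\varrho\le\frac{16}{\pi^2}\log(2B)\le2b .
\end{equation}
For $k\in\N_0^d$, write $|k|=k_1+\dots+k_d$ and call $Q_k=I_{k_1}\times\dots\times I_{k_d}$ a box. Then $\varrho(Q_k)\le B^{-2|k|}$ and $\int_{Q_k}\Omega^4d\varrho\le V$.

The first lemma is a relative of the inequalities of Paley and Pitt, and its proof follows the pattern of Marcinkiewicz interpolation (see \cite[Chapter XII]{Zygmund}). Having the same exponent on both sides allows an induction on the dimension. Tying $p$ to $B$ keeps the constant bounded as $p\to1$.

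\begin{lemma}\label{lem:paley}
For every finitely supported $\bz=(z_j)_{j\in\N_0^d}$,
$$\Big(\sum_{k\in\N_0^d}\big(2^{-|k|}\|\psi_\bz\|_{L^4(Q_k)}\big)^p\Big)^{1/p}\le20^dV^{1/4}\|\bz\|_p .$$
\end{lemma}

\begin{proof}
We first prove a univariate inequality with function-valued coefficients. Let $(X,\mu)$ be a finite measure space, and let $F_j\in L^4(\mu)$, $j\in\N_0$, vanish for all but finitely many $j$. Set
$$x_j=\|F_j\|_{L^4(\mu)},\qquad T_k=\Big\|\sum_jL_j\otimes F_j\Big\|_{L^4(I_k\times X)}.$$
We claim that
\begin{equation}\label{vector}
\big\|(2^{-k}T_k)_{k\ge0}\big\|_p\le20(2b)^{1/4}\|\bx\|_p .
\end{equation}

The map $(z_j)\mapsto\sum z_jL_j$ has norm at most $\sup_{I_k}\omega$ from $\ell_1$ to $L^\infty(I_k)$, and at most $1$ from $\ell_2$ to $L^2(I_k)$. By the Riesz--Thorin theorem, its norm from $\ell_{4/3}$ to $L^4(I_k)$ is at most $(\frac4\pi B^{k+1})^{1/4}$. Apply this at each point of $X$, and use $\|\sum|F_j|^{4/3}\|_{L^3(\mu)}\le\sum x_j^{4/3}$. Together with the triangle inequality and \eqref{Ik}, this gives
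\begin{equation}\label{endpoints}
T_k\le(2b)^{1/4}\min\big\{\|\bx\|_1,\ B^{(k+1)/4}\|\bx\|_{4/3}\big\}.
\end{equation}
The same bound applies to any subsum.

Order the $x_j$ nonincreasingly. Let $\bx^{(l)}$ consist of the entries whose rank lies in $[B^l,B^{l+1})$, and put $u_l=\|\bx^{(l)}\|_p$ for $l\ge0$. H\"older's inequality gives $\|\bx^{(l)}\|_1\le B^{(l+1)/b}u_l=2^{l+1}u_l$. For $l\ge1$, block $l-1$ has at least $B^l/2$ entries, so $\|\bx^{(l)}\|_\infty\le(2B^{-l})^{1/p}u_{l-1}$. Consequently,
$$\|\bx^{(l)}\|_{4/3}\le\|\bx^{(l)}\|_\infty^{1-3p/4}u_l^{3p/4}\le2^{l+1}B^{-l/4}(u_{l-1}+u_l).$$
Use the first bound in \eqref{endpoints} for the blocks $l\le k$, and the second for the others. Since $B^{1/4}\ge4$,
$$(2b)^{-1/4}2^{-k}T_k\le2\sum_{l\le k}2^{-(k-l)}u_l+4\sum_{l>k}2^{-(l-k-1)}(u_{l-1}+u_l).$$
By Young's convolution inequality, the right side has $\ell_p$ norm at most $(4+16)\|\bx\|_p$. This proves \eqref{vector}, and with it the case $d=1$.

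For $d>1$, write $\psi_\bz=\sum_jL_j(y_1)F_j(y_2,\dots,y_d)$. Apply \eqref{vector} with $X=Q_{k'}$ for each $k'\in\N_0^{d-1}$, multiply by $2^{-|k'|}$, and sum the $p$-th powers over $k'$. The induction hypothesis, applied to each $F_j$, completes the proof.
\end{proof}

Now fix $\cJ$ and $\sigma$, and define
$$a_k(\bz)=\frac{\|\psi_\bz\|_{L^4(Q_k)}}{V^{1/4}\sqrt\sigma},\qquad
\cI=\{k\in\N_0^d:B^{|k|}\le\sigma B^d\}.$$
The next lemma says that the boxes outside $\cI$ are negligible, and that few of the others can be heavy. Part (iii) uses the random sign argument familiar from Maurey's factorization theorem \cite{Maurey}.

\begin{lemma}\label{lem:boxes}
The following statements hold.
\begin{enumerate}
\item[(i)] If $\bz\in\cE_\sigma$, then $a_k(\bz)\le1$ for all $k$, and $\sum_{k\in\cI}a_k(\bz)^p\le D^p$.
\item[(ii)] If $\bz\in\cE_\sigma$, then $\sum_{k\notin\cI}\int_{Q_k}\psi_\bz^2\,d\varrho\le2^{-bd/2}$.
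\item[(iii)] For $0<\epsilon<1$, the set $\cI_\epsilon=\{k\in\cI:\sup_{\bz\in\cE_\sigma}a_k(\bz)>\epsilon\}$ has at most $(N/\sigma)(D/\epsilon)^3$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first assertion follows from $|\psi_\bz|\le\sqrt\sigma\,\Omega$. For $k\in\cI$ we have $2^{|k|}\le2^d\sigma^{1/b}$, so Lemma \ref{lem:paley} gives
\begin{equation}\label{ak}
\big\|(a_k(\bz))_{k\in\cI}\big\|_p\le D\sigma^{1/b-1/2}\|\bz\|_p\qquad\text{for all }\bz\in\R^N.
\end{equation}
On $\cE_\sigma$ we have $\|\bz\|_p\le\|\bz\|_1^{1-2/b}\|\bz\|_2^{2/b}\le\sigma^{1/2-1/b}$, which proves the second assertion.

(ii) For $k\notin\cI$,
$$\varrho(Q_k)^{1/2}\le B^{-|k|}=4^{-|k|}\big(B^{|k|}\big)^{-1+2/b}\le4^{-|k|}\sigma^{-1+2/b}(4/B)^d.$$
By the Cauchy--Schwarz inequality, Lemma \ref{lem:paley} and $p\le2$, the sum in (ii) is at most
$$\sigma^{-1+2/b}(4/B)^d\sum_k4^{-|k|}\|\psi_\bz\|_{L^4(Q_k)}^2\le\big(1600\sqrt{2b}\,2^{-b}\big)^d.$$
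It remains to note that $1600\sqrt{2b}\le2^{b/2}$ for $b\ge30$.

(iii) Let $n=\#\cI_\epsilon$. For each $k\in\cI_\epsilon$, choose $\bz^k\in\cE_\sigma$ with $a_k(\bz^k)>\epsilon$. Let $\bz=\sum_k\pm\bz^k$, with independent uniform signs. Each $a_k$ is a seminorm, so conditioning on the $k$-th sign and using Jensen's inequality gives $\E a_k(\bz)\ge\epsilon$. Also $\E\|\bz\|_p\le N^{1/2-1/b}\E\|\bz\|_2\le N^{1/2-1/b}\sqrt n$. Taking expectations in \eqref{ak} and using Jensen's inequality once more, we get
$$n^{1/p}\epsilon\le D(N/\sigma)^{1/2-1/b}\sqrt n.$$
The claim follows because $1/p-1/2=1/2-1/b\ge1/3$.
\end{proof}

The last lemma is the only place where the sample points enter. Put $\Lambda=\log(1+2N/\sigma)$, and note that $\Lambda>1$.

\begin{lemma}\label{lem:pac}
Let $G$ be a finite union of boxes, let $M\ge1$ be an integer, and let $\lambda,x>0$. With probability at least $1-e^{-x}$, all $\bz\in\cE_\sigma$ satisfy
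$$\frac1m\sum_{i:\,\by_i\in G}\psi_\bz(\by_i)^2\ge\int_G\psi_\bz^2\,d\varrho-\lambda\int_G\Big(\psi_\bz^2+\frac{\sigma\Omega^2}M\Big)^2d\varrho-\frac{2M\Lambda+x}{\lambda m}.$$
\end{lemma}

\begin{proof}
Let $q_0$ be the uniform distribution on $\mathcal P=\{\pm\sqrt\sigma\,\bm e_j:j\in\cJ\}$. For $\bz\in\cE_\sigma$, put $t=\|\bz\|_1/\sqrt\sigma$ and define
$$q_\bz(\pm\sqrt\sigma\,\bm e_j)=\frac{(\pm z_j)_+}{\sqrt\sigma}+\frac{1-t}{2N}.$$
This is a probability distribution with mean $\bz$. By Jensen's inequality, its relative entropy satisfies
\begin{equation}\label{KL}
\mathrm{KL}(q_\bz\|q_0)\le\log\Big(2N\sum_{\mathcal P}q_\bz^2\Big)=\log\Big(\frac{2N}\sigma+1-t^2\Big)\le\Lambda .
\end{equation}
The same distribution, with an entropy bound of the same order, appears in \cite[Lemma 2.3]{BIK}.

For $\xi=(\xi_1,\dots,\xi_{2M})\in\mathcal P^{2M}$, set
$$f=\frac1M\sum_{r=1}^M\psi_{\xi_r},\qquad\tilde f=\frac1M\sum_{r=M+1}^{2M}\psi_{\xi_r}.$$
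Let $\E_\bz$ denote expectation over $\xi\sim q_\bz^{\otimes2M}$. Put $v=\sigma\Omega^2/M$ and $G'=G\cap\{\lambda v\le1/2\}$.

Fix a point of $G'$. At this point $f$ and $\tilde f$ are independent with mean $\psi_\bz$, so $\E_\bz f\tilde f=\psi_\bz^2$. By Hoeffding's lemma, their moment generating functions are bounded on all of $\R$ by that of a Gaussian variable with mean $\psi_\bz$ and variance $v$. Let $Z,\tilde Z$ be independent such variables, and write $u=\lambda\psi_\bz^2$ and $w=\lambda v\le1/2$. Replacing one factor at a time gives
$$\E_\bz e^{-\lambda f\tilde f}\le\E e^{-\lambda Z\tilde Z}=(1-w^2)^{-1/2}e^{-u/(1+w)}.$$
The equality follows from $4Z\tilde Z=(Z+\tilde Z)^2-(Z-\tilde Z)^2$, in which the two squares are independent. Since $(1-w^2)^{-1/2}\le1+w^2$ and $e^{-u/(1+w)}\le\min\{1,\,1-u+uw+u^2/2\}$, we obtain
\begin{equation}\label{mgf}
\E_\bz e^{-\lambda f\tilde f}-1\le-\lambda\psi_\bz^2+\lambda^2(\psi_\bz^2+v)^2\qquad\text{on }G'.
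\end{equation}

Let $H_\xi=f\tilde f\,\mathbf 1_{G'}$, which is bounded, and let
$$F(\xi)=-\lambda\sum_{i=1}^mH_\xi(\by_i)-m\log\int e^{-\lambda H_\xi}d\varrho .$$
For each $\xi$, the expectation of $e^{F(\xi)}$ over the sample points is $1$. By Markov's inequality, with probability at least $1-e^{-x}$ the average of $e^F$ under $q_0^{\otimes2M}$ is at most $e^x$. This event does not depend on $\bz$. On it, the variational inequality $\E_qF\le\mathrm{KL}(q\|q')+\log\E_{q'}e^F$ and \eqref{KL} give $\E_\bz F\le2M\Lambda+x$ for every $\bz\in\cE_\sigma$. Using $\log t\le t-1$ and \eqref{mgf}, we deduce
$$\frac1m\sum_{\by_i\in G'}\psi_\bz(\by_i)^2\ge\int_{G'}\big(\psi_\bz^2-\lambda(\psi_\bz^2+v)^2\big)d\varrho-\frac{2M\Lambda+x}{\lambda m}.$$
On $G\setminus G'$ the integrand is nonpositive, since there $\lambda(\psi_\bz^2+v)^2\ge2\lambda v\psi_\bz^2\ge\psi_\bz^2$. We may therefore replace $G'$ by $G$ on both sides.
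\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upperproof}

Choose $b=30+\lceil\frac2d\log_2\frac1\delta\rceil$. Then
\begin{equation}\label{bchoice}
2^{-bd/2}\le\delta/4,\qquad V\le62^dh_d(\delta).
\end{equation}
Write $\Lambda_\gamma=\Lambda+\log(1/\gamma)$, so that $\Lambda_\gamma\le2\log(eN/(\sigma\gamma))$.

\medskip\noindent\textbf{Step 1: grouping the boxes.} For $l\ge0$ and $\bz\in\cE_\sigma$, let
$$\cF_l(\bz)=\{k\in\cI:2^{-l-1}<a_k(\bz)\le2^{-l}\},\qquad G_l(\bz)=\bigcup_{k\in\cF_l(\bz)}Q_k,$$
and put $t_l=2^{l+1}D$. Since $p\le3/2$, Lemma \ref{lem:boxes}(i) gives $\#\cF_l(\bz)\le t_l^{3/2}$. By Lemma \ref{lem:boxes}(iii), all the sets $\cF_l(\bz)$ lie in one set of size at most $(N/\sigma)t_l^3$. Hence the deterministic family $\mathcal G_l=\{G_l(\bz):\bz\in\cE_\sigma\}$ satisfies
\begin{equation}\label{count}
\log\#\mathcal G_l\le t_l^{3/2}\log\Big(1+\frac N\sigma t_l^3\Big)\le t_l^{3/2}(\Lambda+3\sqrt{t_l})\le16D^24^l\Lambda .
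\end{equation}
For $k\in\cF_l(\bz)$, both $\psi_\bz^2$ and $4^{-l}\sigma\Omega^2$ have norm at most $4^{-l}\sigma\sqrt V$ in $L^2(Q_k)$. Thus
\begin{equation}\label{variance}
\int_{G_l(\bz)}\big(\psi_\bz^2+4^{-l}\sigma\Omega^2\big)^2d\varrho\le4t_l^{3/2}16^{-l}\sigma^2V\le12D^22^{-5l/2}\sigma^2V .
\end{equation}

\medskip\noindent\textbf{Step 2: sampling each group.} Apply Lemma \ref{lem:pac} to every $G\in\mathcal G_l$, with
$$M=4^l,\qquad\lambda=2^{9l/4}\sqrt{\frac{\Lambda_\gamma}{\sigma^2Vm}},\qquad x=16D^24^l\Lambda+\log\frac{2^{l+1}}\gamma .$$
By \eqref{count}, the total failure probability over all $l$ and $G$ is at most $\sum_l\gamma2^{-l-1}=\gamma$. Note that $2M\Lambda+x\le19D^24^l\Lambda_\gamma$. Outside the failure event, \eqref{variance} gives, for all $l\ge0$ and $\bz\in\cE_\sigma$,
\begin{equation}\label{level}
\frac1m\sum_{\by_i\in G_l(\bz)}\psi_\bz(\by_i)^2\ge\int_{G_l(\bz)}\psi_\bz^2\,d\varrho-31D^2\,2^{-l/4}\sigma\sqrt{\frac{V\Lambda_\gamma}m}.
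\end{equation}

\medskip\noindent\textbf{Step 3: summation.} For fixed $\bz$, the sets $G_l(\bz)$ are disjoint, and they cover every box $Q_k$ with $k\in\cI$ and $a_k(\bz)>0$. Sum \eqref{level} over $l$, and use $\int\psi_\bz^2d\varrho=1$, Lemma \ref{lem:boxes}(ii) and \eqref{bchoice}. This yields
$$\|\bA\bz\|_2^2\ge1-\frac\delta4-200\cdot1600^d\,\sigma\sqrt{\frac{62^dh_d(\delta)\Lambda_\gamma}m}.$$
Under \eqref{complexity} with $C$ large enough, the last term is at most $\delta/2$. \qed

\section{Lower bounds on the number of samples}\label{sec:lower}

\subsection{Main results}

The first result matches Theorem \ref{thm:upper} in all parameters at once. It also shows that exponential growth in $d$ cannot be avoided.

\begin{theorem}\label{thm:minimax}
There are universal constants $c,\gamma_*>0$ with the following property. Let $d\ge1$, $N\ge2$, $1\le s\le N$, $\alpha>1$, $0<\delta\le1/50$ and $0<\gamma\le\gamma_*$. If
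$$1\le m\le c\,(1.1)^d\cM(s_\alpha),$$
then for some $\cJ\subset\N_0^d$ of cardinality $N$, the restricted eigenvalue property of order $s$ with parameters $(\alpha,\delta)$ fails with probability greater than $\gamma$.
\end{theorem}

The index sets in its proof contain polynomials of very high degree. The next two results concern the standard index set, and they address recovery itself.

\begin{theorem}\label{thm:decoder}
Let $d=1$, $\cJ=\{0,\dots,N-1\}$, $N\ge2s$ and $0<\epsilon<1$. If
$$m\le\frac{c\,\epsilon^2}{\log(17/\epsilon)}\,s^2\log\frac Ns,$$
then with probability at least $1/2$ there are $s$-sparse unit vectors $\bw,\bw'$ with disjoint supports such that $\|\bA(\bw-\bw')\|_2\le\epsilon$.
\end{theorem}

On this event, the data $\bA(\bw+\bw')/2$ are consistent with both vectors at noise level $\eta=\epsilon/2$. Every decoder then has $\ell_2$ error at least $\sqrt2\,\eta/\epsilon$ on one of them. So no decoder achieves \eqref{error} with fewer than order $s^2\log(N/s)$ uniform samples.

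\begin{theorem}\label{thm:exact}
Let $d=1$, $\cJ=\{0,\dots,N-1\}$, $s\ge64$ and $N\ge s^5$. There is an $s$-sparse vector $\bc\ne0$, depending only on $s$ and $N$, with the following property. If $m\le c\,s^2\log N$, then with probability at least $1-CN^{-1/10}\log^2N$, every solution of \eqref{BP} with $\bg=\bA\bc$ and $\eta=0$ satisfies
$$\|\bc^\#-\bc\|_1\ge\tfrac3{16}\|\bc\|_1 .$$
\end{theorem}

Theorems \ref{thm:decoder} and \ref{thm:exact} remain valid for every finite multivariate index set that contains $\{0,\dots,N-1\}\times\{0\}^{d-1}$, because the vectors constructed in their proofs can be extended by zero.

\subsection{Supporting lemmas}

We use the angular variable $y=\cos\theta$, in which $\varrho$ has density $\frac12\sin\theta$ on $(0,\pi)$. Put $\chi_j(\theta)=\cos((j+\frac12)\theta-\frac\pi4)$. The first term of the Stieltjes expansion, with its remainder estimate \cite[Theorem 8.21.5]{Szego}, and the envelope bound give
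\begin{equation}\label{stieltjes}
\Big|\frac{L_j(\cos\theta)}{\omega(\cos\theta)}-\chi_j(\theta)\Big|\le C\min\Big\{1,\frac1{j\sin\theta}\Big\},\qquad j\ge1,\ 0<\theta<\pi .
\end{equation}
We also need Feige's inequality.

\begin{lemma}[{\cite[Theorem 1]{Feige}}]\label{lem:feige}
Let $Y$ be a finite sum of independent nonnegative random variables, each of mean at most $1$. Then $\PP(Y<\E Y+t)\ge\min\{t/(1+t),\,1/13\}$ for all $t>0$.
\end{lemma}

Let $\by=(\cos\theta_1,\dots,\cos\theta_d)$ have law $\varrho$. For an integer $n\ge1$, define
$$K_n(\theta)=\frac{\sin^2(n\theta/2)}{n\sin^2(\theta/2)},\qquad W=K_n(\theta_1)\prod_{k=1}^d\frac2{\pi\sin\theta_k}.$$
Then $\E W=\frac1\pi\int_0^\pi K_n=1$.

\begin{lemma}\label{lem:limit}
Fix $n,R\ge1$. For an integer $t$ and $1\le r\le R$, let $\nu_r\in\N_0^d$ have coordinates $\nu_{r,k}=t^{(r-1)d+k}$, and let
$$f_r=n^{-1/2}\sum_{j=0}^{n-1}L_{\nu_r+(j,0,\dots,0)} .$$
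As $t\to\infty$, the vector $(f_r(\by)^2)_{r\le R}$ converges in law to $(Y_r)_{r\le R}$, where
$$Y_r=W\prod_{k=1}^d(1+\cos\phi_{r,k}).$$
Here the phases $\phi_{r,k}$ are uniform modulo $2\pi$, and independent of each other and of $W$.
\end{lemma}

\begin{proof}
Put $\varphi_{r,1}=(2\nu_{r,1}+n)\theta_1-\pi/2$, and $\varphi_{r,k}=(2\nu_{r,k}+1)\theta_k-\pi/2$ for $k\ge2$. Summing the cosines in \eqref{stieltjes} shows that
$$f_r(\by)^2-W\prod_k(1+\cos\varphi_{r,k})\to0\quad\text{almost surely}.$$
For any nonzero integer array $(u_{r,k})$, at least one of the sums $\sum_ru_{r,k}\nu_{r,k}$ tends to infinity in modulus. By the Riemann--Lebesgue lemma, $\E[g(\theta)\exp(\mathrm i\sum u_{r,k}\varphi_{r,k})]\to0$ for every continuous $g$ on $[0,\pi]^d$. Thus $(\theta,\varphi\bmod2\pi)$ converges in law to $(\theta,\phi)$. The continuous mapping theorem concludes the proof.
\end{proof}

\begin{lemma}\label{lem:lambda}
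For $0<\delta\le1/50$, there is $\lambda>0$ such that
$$\E\big[W\min\{1,\lambda W\}\big]=6\delta\qquad\text{and}\qquad\lambda\le\frac{C\delta}{(1.1)^dn^2h_d(\delta)}.$$
\end{lemma}

\begin{proof}
The expectation increases continuously from $0$ to $1$ with $\lambda$, so the equation has a solution. It reads
$$6\delta=\pi^{-d}\int_{(0,\pi)^d}K_n(\theta_1)\min\{1,\lambda W\}\,d\theta .$$
Restrict the integral to $\theta_1\le\pi/(2n)$, where $K_n\ge n/2$, and use symmetry about $\pi/2$ in the other variables. Substitute $\theta_1=\pi u_1/(2n)$, and $\theta_k=\pi u_k/2$ for $k\ge2$. Define $x$ by $e^{-x}=\frac12\lambda n^2(4/\pi^2)^d$. Since $\sin\theta\le\theta$,
$$24\delta\ge T(x):=\int_{(0,1)^d}\min\Big\{1,\frac{e^{-x}}{u_1\cdots u_d}\Big\}du .$$

The number $T(x)$ is the probability that a product of $d+1$ independent uniform variables on $(0,1)$ is at most $e^{-x}$. So $T$ is nonincreasing, and $T(x)=e^{-x}\sum_{k=0}^dx^k/k!$ for $x\ge0$. A Poisson variable of mean $d$ has median $d$, whence $T(d)\ge1/2>24\delta$. It follows that $x>d$, and then $24\delta\ge e^{d-x}T(d)\ge e^{d-x}/2$. Therefore
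$$\Big(\frac xd\Big)^d\ge\Big(1+\frac1d\log\frac1{48\delta}\Big)^d\ge\frac{h_d(\delta)}{48}.$$
Finally, $24\delta\ge e^{-x}x^d/d!$ and $d!\le e\sqrt d\,(d/e)^d$ give
$$\lambda\le\frac{C\delta\sqrt d}{n^2h_d(\delta)}\Big(\frac{\pi^2}{4e}\Big)^d.$$
This proves the lemma, since $4e/\pi^2>1.1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

\noindent\textbf{Step 1: the index set.} Let $n=\min\{\lfloor\alpha^2s\rfloor,N-1\}$ and $R=\lfloor(N-1)/n\rfloor$. Then $s_\alpha/8\le n\le s_\alpha$ and $R\ge N/(4s_\alpha)$. For large $t$, the coefficient vectors $\bw_r$ of the functions $f_r$ in Lemma \ref{lem:limit} have disjoint supports that avoid the index $0$. Let $\cJ$ be any set of size $N$ that contains $0$ and these supports.

Since $\|\bw_r\|_1\le\alpha\sqrt s$, both vectors $\bm e_0\pm\bw_r$ belong to $C(s;\alpha)$. Moreover $\|\bA\bm e_0\|_2=1$. By the parallelogram law, the restricted eigenvalue property implies $\|\bA\bw_r\|_2^2\ge1-2\delta$ for every $r$.

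Take $m$ independent copies, indexed by $i$, of the limiting variables in Lemma \ref{lem:limit}, and consider the event
$$\mathcal B=\Big\{\min_{r\le R}\frac1m\sum_{i=1}^mY_r^{(i)}<1-2\delta\Big\}.$$
It is defined by an open condition. By the portmanteau theorem, it suffices to show that $\PP(\mathcal B)>\gamma$, and then to take $t$ large.

\medskip\noindent\textbf{Step 2: change of measure.} We use the second moment method for mixtures, as in hypothesis testing \cite{IS}. Put $\delta'=\max\{\delta,1/(50m)\}$. Take $\lambda$ from Lemma \ref{lem:lambda} with $\delta'$ in place of $\delta$, and let $\beta=\min\{1,\lambda W\}$. Define the probability densities
$$Z_r=\prod_{i=1}^m\big(1-\beta^{(i)}\cos\phi_{r,1}^{(i)}\big),\qquad Z=\frac1R\sum_{r=1}^RZ_r .$$
Under the density $Z_r$, the variables $Y_r^{(i)}$ are independent and nonnegative, with mean $1-\frac12\E W\beta=1-3\delta'$. Since $m\delta'\ge1/50$, Lemma \ref{lem:feige} gives $\E[Z_r\mathbf 1_{\mathcal B}]\ge1/51$. Averaging over $r$ and using the Cauchy--Schwarz inequality, we get
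$$\PP(\mathcal B)\ge\frac1{51^2\,\E Z^2}.$$

For $r\ne r'$, independence of the phases gives $\E Z_rZ_{r'}=1$. Also $\E\beta^2\le\lambda\E W\beta=6\lambda\delta'$, so $\E Z_r^2=(1+\frac12\E\beta^2)^m\le e^{3m\lambda\delta'}$. Hence
$$\E Z^2\le1+\frac1R\exp\Big(\frac{Cm\delta'^2}{(1.1)^ds_\alpha^2h_d(\delta')}\Big).$$
If $\delta'=1/(50m)$, the exponent is bounded by a universal constant. If $\delta'=\delta$ and $c$ is small enough, it is at most $\frac12\log(eN/(s_\alpha\gamma))\le\frac12\log(4eR/\gamma)$. In both cases $\E Z^2\le C\gamma^{-1/2}$. Thus $\PP(\mathcal B)\ge\sqrt\gamma/C$, which exceeds $\gamma$ when $\gamma_*$ is small enough. \qed

\subsection{Proof of Theorem \ref{thm:decoder}}

Choose $R=\lfloor N/s\rfloor\ge2$ disjoint blocks of $s$ consecutive indices. Let $\bw_r$ be the unit vector supported on block $r$ with entries proportional to $\sin(\pi j/(s+1))$, $j=1,\dots,s$. Multiplication by $y$ acts on Legendre coefficients as a symmetric tridiagonal matrix, with zero diagonal and off-diagonal entries $j/\sqrt{4j^2-1}>1/2$. The sine vector is positive, and is an eigenvector with eigenvalue $\cos(\pi/(s+1))$ of the $s\times s$ matrix in which these entries are replaced by $1/2$. Therefore
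$$\int(1-y)\psi_{\bw_r}^2\,d\varrho\le1-\cos\frac\pi{s+1}\le\frac5{s^2}.$$

Put $\tau=1280/(s\epsilon)^2$, and let $K$ be the number of sample points with $1-\by_i\le\tau$. Split $\bA\bw_r=\bm u_r+\bm v_r$, where $\bm u_r$ is the restriction to these $K$ rows. Then
$$\E K\le m\tau/2,\qquad\E\|\bm u_r\|_2^2\le1,\qquad\E\|\bm v_r\|_2^2\le\frac5{s^2\tau}=\frac{\epsilon^2}{256}.$$
By Markov's inequality, with probability at least $1/2$ we have both
$$K\le2m\tau\qquad\text{and}\qquad\frac1R\sum_r\Big(\|\bm u_r\|_2^2+\frac{256}{\epsilon^2}\|\bm v_r\|_2^2\Big)\le8 .$$
On this event, more than $R/2$ indices $r$ satisfy $\|\bm u_r\|_2\le4$ and $\|\bm v_r\|_2\le\epsilon/4$. Their number is at least $\max\{2,N/(2s)\}\ge\sqrt{N/s}$.

An $\epsilon/2$-separated subset of a ball of radius $4$ in $\R^K$ has at most $(17/\epsilon)^K$ points. For small $c$, this is less than $\sqrt{N/s}$. So two of the indices above satisfy $\|\bm u_r-\bm u_{r'}\|_2\le\epsilon/2$, and then $\|\bA(\bw_r-\bw_{r'})\|_2\le\epsilon$. \qed

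\subsection{Proof of Theorem \ref{thm:exact}}

We construct $\bc$ with $\|\bc\|_1=1$ and, with the stated probability, a vector of $\ell_1$ norm at most $13/16$ that produces the same data. Every minimizer then has $\ell_1$ norm at most $13/16$, which proves the theorem.

Put $\kappa=N^{-1/10}\log^2N$ and $n=\lceil N^{1/4}\rceil\ge s$. By enlarging $C$, we may assume that $N$ is large, and in particular that $\kappa\le1$. We take $c\le1$, so that $m\le N^{2/5}\log N$. Write the sample points as $\cos\theta_1,\dots,\cos\theta_m$, and define the $m\times N$ matrices
$$\bm\Phi=\Big(\frac{L_j(\cos\theta_i)}{\omega(\cos\theta_i)}\Big),\qquad\bm X=\big(\chi_j(\theta_i)\big).$$
Then $\ker\bm\Phi=\ker\bA$. Let $\Delta$ be the largest Euclidean norm of a column of $\bm\Phi-\bm X$ with index $j\ge n$. By \eqref{stieltjes}, $\E\Delta^2\le Cmn^{-2}\log n\le C\kappa$. Thus $\Delta\le1/32$ outside an event of probability $C\kappa$.

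\medskip\noindent\textbf{Step 1: correcting small residuals.} We establish an $\ell_1$ quotient property (see \cite[Chapter 11]{FR}). Let $\bm X_1$ and $\bm\Phi_1$ consist of the $N_1=\lfloor N/2\rfloor$ columns with $j\ge N/2$. We have
$$2\chi_j(\theta)\chi_j(\theta')=\cos\big((j+\tfrac12)(\theta-\theta')\big)+\sin\big((j+\tfrac12)(\theta+\theta')\big).$$
The average of $e^{\mathrm ijt}$ over $N_1$ consecutive integers has modulus at most $\min\{1,(N_1|\sin(t/2)|)^{-1}\}$. The variables $2\theta_i$ and $\theta_i\pm\theta_{i'}$, $i\ne i'$, have bounded densities on bounded intervals. Hence
$$\E\Big\|\frac2{N_1}\bm X_1\bm X_1^\top-\bm I\Big\|_F^2\le\frac{Cm^2}N\le C\kappa .$$
Outside an event of probability $C\kappa$, this Frobenius norm is at most $1/2$ and $\Delta\le1/32$. Then the $m$-th singular value of $\bm\Phi_1$ is at least $\sqrt{N_1}(\frac12-\Delta)\ge\sqrt{N_1}/4$. Taking the solution of least Euclidean norm, we conclude that
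\begin{equation}\label{quotient}
\text{every }\bm r\in\R^m\text{ equals }\bm\Phi\bx'\text{ for some }\bx'\text{ with }\|\bx'\|_1\le4\|\bm r\|_2 .
\end{equation}

\medskip\noindent\textbf{Step 2: the sparse vector.} Let $P$ be the Rudin--Shapiro polynomial of degree $31$ \cite{Rudin}. Its $32$ coefficients are $\pm1$, and $|P|\le8$ on the unit circle. With $q=\lfloor s/64\rfloor$, define $\bc$ by
$$\sum_jc_j\zeta^j=\frac{\zeta^n}{32}\,P(\zeta^{2q})\Big(\frac1q\sum_{j=0}^{q-1}\zeta^j\Big)^2 .$$
The $32$ shifted copies of the last factor do not overlap. So $\bc$ is $s$-sparse, is supported in $[n,2n)$, and has $\|\bc\|_1=1$. The function $a=4\sum_jc_j\chi_j$ satisfies $|a(\theta)|\le\min\{1,(\pi/(q\theta))^2\}$. Thus $\E a^2\le\pi^2/(2q^2)$, and for small $c$,
\begin{equation}\label{small}
m\,\E a^2\le\tfrac14\log N .
\end{equation}

\medskip\noindent\textbf{Step 3: a competitor built from Riesz products.} Let $J_0$ be the set of odd multiples of $20n$ in $\cJ$. Its cardinality $N_0$ is at least $N^{3/4}/C$. For $j\in J_0$, put
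$$\Pi_j=\prod_{i=1}^m\big(1+a(\theta_i)\chi_j(\theta_i)\big)\ge0,$$
and define
$$\overline\Pi=\frac1{N_0}\sum_{j\in J_0}\Pi_j,\qquad
\rho_i=\frac1{N_0}\sum_{j\in J_0}\Pi_j\Big(\chi_j(\theta_i)-\frac{a(\theta_i)}2\Big).$$
In the $j$-th summand of $\rho_i$, the factor that depends on $\theta_i$ is the bounded function
$$U_j=(1+a\chi_j)(\chi_j-a/2)=(1-a^2/2)\chi_j+\tfrac12a\sin((2j+1)\theta).$$

The frequencies of $a$ lie in $[-2n,2n]$, so those of $U_j$ lie within $4n+1$ of $\pm j$ or $\pm2j$. For distinct $j,j'\in J_0$, the sets $\{j,2j\}$ and $\{j',2j'\}$ are at least $20n$ apart. Therefore each of
$$a\chi_j,\qquad a^2\chi_j\chi_{j'},\qquad U_jU_{j'}$$
is a combination of exponentials $e^{\mathrm it\theta}$ with $|t|\ge n$, whose coefficients have absolute sum at most $C$. For real $|t|\ge2$,
$$|\E e^{\mathrm it\theta}|=\frac{|1+e^{\mathrm i\pi t}|}{2(t^2-1)}\le\frac2{t^2}.$$
So these three functions have expectation $O(n^{-2})$.

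By independence and $m/n^2\le1$, it follows that $\E\Pi_j$ and $\E\Pi_j\Pi_{j'}$ equal $1+O(m/n^2)$. By \eqref{small}, $\E\Pi_j^2\le(1+\E a^2+Cn^{-2})^m\le CN^{1/4}$. Expanding the squares, and separating the diagonal from the off-diagonal terms, we get
$$\E(\overline\Pi-1)^2\le C\Big(\frac m{n^2}+\frac{N^{1/4}}{N_0}\Big)\le C\kappa,\qquad
\E\|\bm\rho\|_2^2\le Cm\Big(\frac1{n^2}+\frac{N^{1/4}}{N_0}\Big)\le C\kappa .$$

Hence, with probability at least $1-C\kappa$, we have \eqref{quotient}, $\Delta\le1/32$, $\overline\Pi\ge1/2$ and $\|\bm\rho\|_2\le1/32$. On this event, let $x_j=\Pi_j/(2N_0\overline\Pi)$ for $j\in J_0$, and $x_j=0$ otherwise. Then $\|\bx\|_1=1/2$ and $\bm X\bx=\bm X\bc+\bm\rho/(2\overline\Pi)$. Both $\bx$ and $\bc$ are supported on indices $j\ge n$, so
$$\|\bm\Phi(\bc-\bx)\|_2\le\|\bm\rho\|_2+\tfrac32\Delta\le\tfrac5{64}.$$
By \eqref{quotient}, there is $\bx'$ with $\|\bx'\|_1\le5/16$ and $\bm\Phi(\bx+\bx')=\bm\Phi\bc$. Thus $\bA(\bx+\bx')=\bA\bc$ and $\|\bx+\bx'\|_1\le13/16$. \qed

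\section{Concluding remarks}\label{sec:conclusion}

In every fixed dimension, order $s^2\log(eN/s)$ uniform samples suffice for the stable recovery of sparse Legendre expansions of arbitrary degree, and this order cannot be lowered. The upper bound used only orthonormality, the product structure and the envelope. It therefore holds for any tensor product of systems that are orthonormal for $\varrho$ and bounded by $\omega$.

Two questions remain. We have shown that the worst-case complexity of the restricted eigenvalue property is exponential in $d$, but we have not identified the base, and our constants are far too large for practical use. Also, some lower bound on $N$ is needed in Theorem \ref{thm:exact}, since $\bA$ is almost surely injective when $m\ge N$, but the condition $N\ge s^5$ is unlikely to be the weakest possible.

\begin{thebibliography}{99}\small
\bibitem{AC} J.-Y. Audibert and O. Catoni, Robust linear least squares regression, \emph{Ann. Statist.} 39 (2011), 2766--2794.
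\bibitem{BRT} P. Bickel, Y. Ritov and A. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, \emph{Ann. Statist.} 37 (2009), 1705--1732.
\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, An improved lower bound for sparse reconstruction from subsampled Walsh matrices, \emph{Discrete Anal.} (2023).
\bibitem{Bourgain} J. Bourgain, An improved estimate in the restricted isometry problem, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, Springer, 2014, 65--70.
\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, \emph{Appl. Comput. Harmon. Anal.} 53 (2021), 231--269.
\bibitem{BIK} W. Burstein, A. Iosevich and B. Krause, Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568 (2026).
\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, \emph{IEEE Trans. Inform. Theory} 52 (2006), 489--509.
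\bibitem{CDTW} A. Chkifa, N. Dexter, H. Tran and C. Webster, Polynomial approximation via compressed sensing of high-dimensional functions on lower sets, \emph{Math. Comp.} 87 (2018), 1415--1450.
\bibitem{Donoho} D. Donoho, Compressed sensing, \emph{IEEE Trans. Inform. Theory} 52 (2006), 1289--1306.
\bibitem{Feige} U. Feige, On sums of independent random variables with unbounded variance and estimating the average degree in a graph, \emph{SIAM J. Comput.} 35 (2006), 964--984.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{HR} I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, Springer, 2017, 163--179.
\bibitem{IS} Yu. Ingster and I. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.
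\bibitem{Lorch} L. Lorch, Alternative proof of a sharpened form of Bernstein's inequality for Legendre polynomials, \emph{Applicable Anal.} 14 (1983), 237--240.
\bibitem{Maurey} B. Maurey, Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$, \emph{Ast\'erisque} 11 (1974).
\bibitem{Oliveira} R. I. Oliveira, The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties, arXiv:1312.2903 (2013).
\bibitem{RW12} H. Rauhut and R. Ward, Sparse Legendre expansions via $\ell_1$-minimization, \emph{J. Approx. Theory} 164 (2012), 517--533.
\bibitem{RW16} H. Rauhut and R. Ward, Interpolation via weighted $\ell_1$ minimization, \emph{Appl. Comput. Harmon. Anal.} 40 (2016), 321--351.
\bibitem{RV} M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, \emph{Comm. Pure Appl. Math.} 61 (2008), 1025--1045.
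\bibitem{Rudin} W. Rudin, Some theorems on Fourier coefficients, \emph{Proc. Amer. Math. Soc.} 10 (1959), 855--859.
\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.
\bibitem{TW} H. Tran and C. Webster, Analysis of sparse recovery for Legendre expansions using envelope bound, \emph{Numer. Methods Partial Differential Equations} 38 (2022), 2163--2198; arXiv:1810.02926.
\bibitem{XZ} Z. Xu and X. Zhang, Stability of least squares approximation under random sampling, arXiv:2407.10221 (2024).
\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, 2nd ed., Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
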